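\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Lag}{\mathcal L}
\newcommand{\Restore}{\operatorname{Restore}}

\title{A Second-Order Algorithm of Complexity $O(\kappa\epsilon^{-4/3})$\\ for Nonlinear Equality Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-sided second-order descent algorithm (TSODA) is developed for minimizing a nonconvex function subject to nonlinear equality constraints. Pei, Wang, Fu and Li bounded the cost of reaching an $\epsilon$-approximate second-order stationary point of this problem by $O(\epsilon^{-3/2})$ iterations, assuming that their regularization parameter stays bounded. Dimou and O'Neill obtained the same order without that hypothesis. Both require Jacobians of full rank. TSODA evaluates no derivatives beyond the second, uses no problem constants, and allows rank deficiency. Let $\kappa$ be the regularity constant of the constraints. For small $\epsilon$, the cost per unit of initial optimality gap is $O(\kappa^{1/2}\epsilon^{-3/2})$ if the Hessians are Lipschitz continuous, and it falls to $O(\kappa\epsilon^{-4/3})$ if the third derivatives are Lipschitz continuous as well. H\"older third derivatives give the exponents in between. We prove that no deterministic second-order method improves these costs per unit gap, in $\epsilon$ or in $\kappa$. Since third-order methods need only $O(\kappa^{1/3}\epsilon^{-4/3})$, nonlinear equality constraints separate the two classes of methods.
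\end{abstract}

\section{Introduction}\label{sec1}

Worst-case complexity is a basic tool for comparing algorithms in nonconvex optimization. For an unconstrained problem with a Lipschitz Hessian, cubic regularization finds a point with gradient norm at most $\epsilon$ and almost nonnegative curvature in $O(\epsilon^{-3/2})$ iterations \cite{NP,CGT}. If third derivatives are available and Lipschitz, tensor methods need $O(\epsilon^{-4/3})$ iterations \cite{BGMST}. Both orders are optimal \cite{CDHS1}.

Carrying such guarantees over to nonlinear equality constraints has taken longer. Second-order bounds have been proved for augmented Lagrangian methods \cite{HLP}, for Fletcher's penalty function \cite{GEB}, and for methods on manifolds that are given a retraction \cite{ABBC,GL}. The best bound we know for a second-order method that only evaluates the objective and the constraints is that of Dimou and O'Neill \cite{DO}. When the constraint gradients are linearly independent, their sequential cubic programming method takes
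\[
O\big(\max\{\epsilon_g^{-3/2},\epsilon_H^{-3},\epsilon_c^{-1}\}\big)
\]
iterations, where $\epsilon_g$, $\epsilon_H$ and $\epsilon_c$ are the tolerances for the gradient, the curvature and the constraint violation.

Recently, Pei, Wang, Fu and Li \cite{PWFL} combined composite steps with homogeneous models in a method called ASODA. Their main theorem gives $O(\epsilon^{-3/2})$ iterations, which involve $O(\epsilon^{-3/2}\log\epsilon^{-1})$ eigenvalue problems. It assumes that the regularization parameter remains bounded, and rank-deficient constraints are left as an open question. One would like to remove both restrictions, and to know whether the exponent $3/2$ is final for smooth problems.

We address these questions with a two-sided second-order descent algorithm (TSODA). Let $\kappa\ge1$ satisfy $\|c\|\le\kappa\|A^Tc\|$ on a level set, where $c$ is the constraint function and $A$ its Jacobian. Let $\nu\in[0,1]$ be the H\"older exponent of the third derivatives. The case $\nu=0$ means only that the Hessians are Lipschitz, as in \cite{PWFL,DO}. Theorem~\ref{thm:main} bounds the cost of TSODA, up to lower-order terms, by a constant times $\Delta\mathcal R$, where $\Delta$ is the initial gap and
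\begin{equation}\label{eq:rate}
\mathcal R:=\kappa^{\frac1{2+\nu}}\epsilon_g^{-\frac{3+\nu}{2+\nu}}+\kappa\,\epsilon_g^{-4/3}
+\kappa^{\frac2{1+\nu}}\epsilon_H^{-\frac{3+\nu}{1+\nu}}+\kappa^3\epsilon_H^{-2}.
\end{equation}
The bound is independent of the dimensions, and $\epsilon_c$ enters only through $\log\log(4/\epsilon_c)$. The algorithm knows neither $\nu$ nor $\kappa$. For $\nu=0$ we obtain the order of \cite{PWFL} with no hypothesis on the parameters, no rank condition and no logarithmic factor. For every $\nu>0$ the exponents are smaller than those of \cite{PWFL,DO}, and for $\nu=1$ they are $4/3$ and $2$. Theorem~\ref{thm:lower} shows that neither of the first two terms of \eqref{eq:rate} can be reduced in a bound of this form.

The use of third-order smoothness without third derivatives is an established idea. It appears in \cite{CDHS0} for gradient methods, in \cite{Nsuper} for convex problems, and in \cite{DG} with dimension-dependent bounds. The closest result is due to He and Zhang \cite{HZ}, whose proximal point Newton method needs $\widetilde O(\max\{\epsilon_g^{-4/3},\epsilon_H^{-2}\})$ second-order evaluations on unconstrained problems. Our tangential solver also applies Newton's method to a proximal subproblem. What we add is the constrained theory, in which Hessians no longer fully replace third derivatives. They recover the exponent of $\epsilon$, but they pay a factor $\kappa$ where third-order methods pay $\kappa^{1/3}$. A related obstruction for first-order methods on convex sets was found by Hamaguchi, Marumo and Takeda \cite{HMT}.

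Section~\ref{sec2} constructs the algorithm and Section~\ref{sec3} bounds its complexity. Section~\ref{sec4} contains the lower bounds, and Section~\ref{sec5} concludes.

\subsection*{Notation}

Vectors carry the Euclidean norm, and linear and multilinear maps carry the induced norm. We write $D^jG$ for the $j$th derivative of $G$. For a symmetric trilinear map $T$, we put $T[u]:=T[u,\cdot,\cdot]$ and $T[u]^3:=T[u,u,u]$. The pseudoinverse of $A$ is $A^+$. The matrix $[A]_r$ is obtained from $A$ by setting all singular values smaller than $r$ to zero.

\section{Construction of the TSODA algorithm}\label{sec2}

We study the problem
\begin{equation}\label{NLP}
\underset{x\in\R^n}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\ \ c(x)=0,
\end{equation}
with $f:\R^n\to\R$ and $c:\R^n\to\R^m$ twice continuously differentiable. Let $g:=\nabla f$, let $A$ be the Jacobian of $c$, and let $\Lag(x,y):=f(x)-y^Tc(x)$. One \emph{evaluation} returns $f$, $c$ and their first and second derivatives at one point.

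\begin{definition}\label{def:sosp}
A point $x$ is an \emph{$(\epsilon_c,\epsilon_g,\epsilon_H)$-stationary point} of \eqref{NLP}, with multiplier $y$, if
\[
\|c(x)\|\le\epsilon_c,\qquad \|\nabla_x\Lag(x,y)\|\le\epsilon_g,\qquad
t^T\nabla^2_{xx}\Lag(x,y)\,t\ge-\epsilon_H\|t\|^2\quad\text{for all }t\in\ker A(x).
\]
The value $\epsilon_H=\infty$ removes the last condition.
\end{definition}

In the setting of \cite{PWFL}, the choice $\epsilon_c=\epsilon_g=\epsilon$, $\epsilon_H=O(\sqrt\epsilon)$ yields an $\epsilon$-approximate second-order stationary point as defined there.

\begin{remark}
The boundedness hypothesis of \cite{PWFL} can fail. Minimize the first coordinate in $\R^2$ subject to $\frac12(\|x\|^2-1)=0$, starting from $(1,0)$. The multiplier is $1$ and the reduced Hessian is $-1$, so the stopping test fails for small $\epsilon$. The normal step is zero. A tangential step $(0,t)$ raises the merit function $f+\mu\|c\|$ by $\mu t^2/2$. Hence no amount of regularization produces descent. This is the classical Maratos effect at a saddle point, and the classical remedy is to correct the step for the curvature of the constraints \cite{BSS,DO}.
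\end{remark}

TSODA maintains a radius $r\in(0,1]$. The radius determines a curvature threshold, a target decrease and a feasibility tolerance:
\begin{equation}\label{eq:par}
\gamma(r):=\tfrac18\min\{\epsilon_g/r,\ \epsilon_H\},\qquad \delta(r):=\gamma(r)r^2,\qquad \tau(r):=\gamma(r)r^3 .
\end{equation}
Their values at $r_k$ are denoted by $\gamma_k,\delta_k,\tau_k$. We also fix $\theta:=2^{-10}$ and $\beta:=\theta^2/48$.

Normal steps are taken by the modified Gauss--Newton method \cite{Ngn}. At a point $x$, for $h=1,2,4,\dots$, compute the minimizer $d$ of
\[
m^N(d):=\|c(x)+A(x)d\|+\tfrac h2\|d\|^2
\]
until $\|d\|\le1$ and $\|c(x+d)\|\le m^N(d)$, and then move to $x+d$. The procedure $\Restore(x,\tau)$ repeats this while $\|c(x)\|>\tau$ and returns the final point. A singular value decomposition reduces the subproblem to a scalar equation, and we count it as one matrix decomposition.

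Tangential steps are followed by three corrections. Given $x$ and $r$, put $\bar A:=[A(x)]_r$, and let the columns of $Q$ be an orthonormal basis of $\ker\bar A$. Define
\begin{equation}\label{eq:chart}
z^0(p):=x+Qp,\qquad z^{i+1}(p):=z^i(p)-\bar A^+c(z^i(p)),\qquad z:=z^3,\qquad F:=f\circ z .
\end{equation}
The map $z$ approximates the orthographic retraction \cite{AM}. Since $\bar A^+$ is fixed, the chain rule gives $F(p)$, $\nabla F(p)$ and $\nabla^2F(p)$ exactly from four evaluations.

On a small ball, $F$ is close to a cubic polynomial whose cubic part is unknown and may be large. That part is odd. If it is large enough to disturb Newton's method, it therefore produces a large decrease at one of two opposite points. Algorithm~\ref{alg:search} looks for such a point, and Algorithm~\ref{alg:main} is the complete method. If $\ker\bar A=\{0\}$, the search simply returns $p=0$ and $\ell=0$.

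\begin{algorithm}[ht]
\caption{Two-sided second-order descent algorithm (TSODA)}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_0\in\R^n$ and tolerances $\epsilon_c,\epsilon_g,\epsilon_H$
\State $r_1:=1$, $x_1:=\Restore(x_0,\tau_1)$
\For{$k=1,2,\dots$}
\State Define $z$ and $F$ by \eqref{eq:chart} at $(x_k,r_k)$
\State Obtain $(p_k,\ell_k)$ from Algorithm~\ref{alg:search} with input $(F,r_k,\gamma_k)$, and put $\hat x:=z(p_k)$
\If{$\|c(\hat x)\|\le\tau_k$ and $f(\hat x)\le f(x_k)-\beta(1+\ell_k)\delta_k$}
\State $r_{k+1}:=r_k$, $x_{k+1}:=\hat x$ \Comment{successful iteration}
\Else
\If{$\|c(\hat x)\|\le\tau_k$ and $f(\hat x)\le f(x_k)+\delta_k$}
\State\label{line:polish} $x':=\Restore(\hat x,\epsilon_c)$, $A':=[A(x')]_{r_k}$, $y:=((A')^+)^Tg(x')$
\State\label{line:stop} \Return $(x',y)$ if $\|\nabla_x\Lag(x',y)\|\le\epsilon_g$ and $\nabla^2_{xx}\Lag(x',y)\succeq-\epsilon_HI$ on $\ker A'$
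\EndIf
\State $r_{k+1}:=r_k/2$, $x_{k+1}:=\Restore(x_k,\tau_{k+1})$ \Comment{unsuccessful iteration}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Two-sided search}\label{alg:search}
\begin{algorithmic}[1]
\Require $F$, $r$, $\gamma$; put $\delta:=\gamma r^2$ and $J:=\lceil\log_{16}(1/\delta)\rceil$
\If{$\nabla^2F(0)$ has a unit eigenvector $v$ with eigenvalue below $-\gamma$}
\State\label{line:nc} \Return $(p,0)$, where $p$ minimizes $F$ over $\{\pm rv\}$
\EndIf
\State $B:=\nabla^2F(0)+2\gamma I$, $S:=\sqrt\delta\,B^{-1/2}$, $\phi(u):=\big(F(Su)-F(0)+\gamma\|Su\|^2\big)/\delta$
\If{$\|\nabla\phi(0)\|>\theta$}
\State $\bar u:=\frac\theta8\nabla\phi(0)/\|\nabla\phi(0)\|$
\State\label{line:grad} \Return $(Su,0)$, where $u$ minimizes $\phi$ over $\{\pm\bar u,\pm2\bar u\}$
\EndIf
\State $u_0:=0$
\For{$j=0,\dots,J-1$}
\State $s_j:=-\nabla^2\phi(u_j)^{-1}\nabla\phi(u_j)$, $u_{j+1}:=u_j+s_j$, $W_j:=\nabla^2\phi(u_{j+1})-\nabla^2\phi(u_j)$
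\If{$\|W_j\|>2^{-j-3}$}
\State Put $a:=s_j/\|s_j\|$ and take a unit vector $v$ with $|v^TW_jv|=\|W_j\|$
\State\label{line:cubic} \Return $(Su,j+1)$, where $u$ minimizes $\phi$ over $\{\pm\frac a2,\pm\frac{a+v}2,\pm\frac{a-v}2\}$
\EndIf
\EndFor
\State\label{line:end} \Return $(Su_J,J)$
\end{algorithmic}
\end{algorithm}

We have $\nabla^2\phi(0)=I$, and the test on $W_j$ keeps every matrix that is inverted within $1/4$ of $I$. Thus Algorithm~\ref{alg:search} is always well defined. If it returns $(p,\ell)$, it has used $O(1+\ell)$ evaluations and matrix decompositions.

\section{Global iteration complexity analysis}\label{sec3}

Subsection~\ref{sec31} analyzes the two-sided search and Subsection~\ref{sec32} the normal steps. The complexity bound is proved in Subsection~\ref{sec33}.

Fix $L\ge1$, $\kappa\ge1$ and $\nu\in[0,1]$. For the analysis only, define
\[
\mu:=7L^2\kappa,\qquad w(x):=f(x)+\mu\|c(x)\|,
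\]
\[
\X:=\{x:\ \|c(x)\|\le\|c(x_0)\|+\mu^{-2},\ \ w(x)\le w(x_0)+\mu^{-1}\}.
\]
We make the following assumptions.
\begin{description}
\item[(G1)] The functions $f$, $c$ and their first and second derivatives are $L$-Lipschitz on an open convex set $\mathcal D$ that contains all points within distance $1$ of $\X$.
\item[(G2)] $f\ge f_{\min}$ on the feasible set. We put $\Delta:=w(x_0)-f_{\min}$.
\item[(G3)] $\|c(x)\|\le\kappa\|A(x)^Tc(x)\|$ for all $x\in\X$.
\item[(G4)] If $\nu>0$, then $D^3f$ and $D^3c$ exist on $\mathcal D$ and are $\nu$-H\"older with constant $L$. If $\nu=0$, nothing more is required.
\end{description}

\begin{remark}
Assumption (G3) is the Polyak--\L{}ojasiewicz condition for $\|c\|^2$, used for penalty methods in \cite{GG}. It permits redundant constraints. In \cite{PWFL}, $A$ has full row rank and $\|A^+c\|\le\kappa_{\rm n}\|c\|$. This implies our inequality with $\kappa=\kappa_{\rm n}$, because $\|c\|^2=(A^Tc)^TA^+c$. The assumptions of \cite{PWFL} are imposed along the iterates. We impose ours on a level set, so that they describe a class of problems.
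\end{remark}

Throughout this section (G1)--(G4) hold, $0<\epsilon_g\le\mu^{-2}$, $0<\epsilon_c\le1$ and $0<\epsilon_H\le\infty$. The letter $C$ denotes a positive constant that depends only on $L$ and may change from line to line.

\subsection{Preliminary results}\label{sec31}

\begin{definition}
A $C^2$ map $G$ on a ball is \emph{$\eta$-cubic} if there is a symmetric trilinear map $T$ such that, for all $p,q$ in the ball,
\begin{equation}\label{eq:cubic}
\|D^2G(p)-D^2G(q)-T[p-q]\|\le\eta\|p-q\| .
\end{equation}
\end{definition}

The definition puts no bound on $T$. Integrating \eqref{eq:cubic} twice gives
\begin{equation}\label{eq:taylor}
\big\|G(p+u)-G(p)-DG(p)u-\tfrac12D^2G(p)[u,u]-\tfrac16T[u]^3\big\|\le\tfrac\eta6\|u\|^3 .
\end{equation}
On a ball of radius $2r$ in $\mathcal D$, both $f$ and $c$ are $2Lr^\nu$-cubic. One takes $T=0$ if $\nu=0$, and the third derivative at the center otherwise. We first show that the property survives composition.

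\begin{lemma}\label{lem:comp}
Let $0<\rho\le\eta\le2$. Call a map on a ball of radius at most $2\rho$ \emph{$K$-regular} if it is $K\eta$-cubic and if it and its first two derivatives are $K$-Lipschitz. A composition $G=G_2\circ G_1$ of two $K$-regular maps is $K'$-regular, where $K'$ depends only on $K$.
\end{lemma}

\begin{proof}
The Lipschitz bounds follow from the chain rule. Let $T_1,T_2$ be the trilinear maps of $G_1,G_2$. By \eqref{eq:cubic}, $\|T_i\|\le3K$. Let $p_0$ be the center of the first ball and let $u=p-q$. Up to errors $O(\eta\|u\|)$, with constants depending only on $K$, the increments from $q$ to $p$ of
\[
DG_1,\qquad D^2G_1,\qquad DG_2\circ G_1,\qquad D^2G_2\circ G_1
\]
are, respectively,
\[
D^2G_1(p_0)u,\qquad T_1[u],\qquad D^2G_2(G_1(p_0))DG_1(p_0)u,\qquad T_2[DG_1(p_0)u].
\]
Each of the four maps is bounded by $K$ and stays within $O(\rho)$ of its value at $p_0$. Now change one factor at a time in
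\[
D^2G=(D^2G_2\circ G_1)[DG_1\,\cdot\,,DG_1\,\cdot\,]+(DG_2\circ G_1)D^2G_1 .
\]
This gives $D^2G(p)-D^2G(q)=T[u]+O(\eta\|u\|)$. Here $T$ is given by the third-order chain rule at $p_0$, with $T_1,T_2$ in place of the third derivatives, so it is symmetric.
\end{proof}

The next lemma shows that the search either reaches approximate stationarity or gains a decrease proportional to its cost.

\begin{lemma}\label{lem:search}
Assume that $F$ is $(\gamma/r)$-cubic on $\{\|p\|\le r\}$, that $\delta=\gamma r^2<1$, and that $\|\nabla^2F(0)\|+2\gamma\le r^{-2}$. Then the output $(p,\ell)$ of Algorithm~\ref{alg:search} satisfies one of the following:
\begin{itemize}
\item[(a)] $\|p\|\le r$ and $F(p)\le F(0)-2\beta(1+\ell)\delta$;
\item[(b)] $\|p\|\le r/4$, $F(p)\le F(0)$, $\|\nabla F(p)\|\le\gamma r$ and $\nabla^2F(p)\succeq-2\gamma I$.
\end{itemize}
\end{lemma}

\begin{proof}
If the algorithm returns in line~\ref{line:nc}, then \eqref{eq:taylor} gives
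$\frac12(F(rv)+F(-rv))\le F(0)-\delta/2+\delta/6$, and (a) holds.

Otherwise $B\succeq\gamma I$ and $\|S\|\le r$. Hence $\phi$ is $1$-cubic on the unit ball. Let $T$ be its trilinear map and put $\psi(u):=\nabla\phi(0)^Tu+\frac16T[u]^3$. Since $\psi$ is odd, $\phi(0)=0$ and $\nabla^2\phi(0)=I$, \eqref{eq:taylor} yields
\begin{equation}\label{eq:odd}
\min\{\phi(u),\phi(-u)\}\le\tfrac23\|u\|^2-|\psi(u)|\qquad(\|u\|\le1).
\end{equation}
Note also that $F(Su)-F(0)\le\delta\phi(u)$.

In line~\ref{line:grad} we have $8\psi(\bar u)-\psi(2\bar u)=6\nabla\phi(0)^T\bar u>\frac34\theta^2$. So $|\psi|\ge\theta^2/12$ at $\bar u$ or at $2\bar u$. By \eqref{eq:odd}, the selected point has $\phi\le\theta^2/24-\theta^2/12=-2\beta$, and (a) holds.

For the loop, write $b_j:=\nabla\phi(u_j)$ and $M_j:=\nabla^2\phi(u_j)$. As long as the algorithm has not returned, $\|M_j-I\|\le1/4$. We prove by induction that $\|b_j\|\le\theta4^{-j}$ and $\phi(u_j)\le0$. Both hold for $j=0$. If they hold up to $j$, then
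\begin{equation}\label{eq:sj}
\|s_j\|\le\tfrac43\|b_j\|\le\tfrac43\theta4^{-j},\qquad\|u_{j+1}\|\le2\theta .
\end{equation}
Suppose that $\|W_j\|\le2^{-j-3}$. Two applications of \eqref{eq:cubic} give
\[
\|\nabla^2\phi(u_j+ts_j)-M_j\|\le t(\|W_j\|+2\|s_j\|)\le t/4\qquad(0\le t\le1).
\]
Therefore $\|b_{j+1}\|\le\|s_j\|/8\le\|b_j\|/4$ and
$\phi(u_{j+1})-\phi(u_j)\le-\frac12s_j^TM_js_j+\frac18\|s_j\|^2\le0$. This completes the induction step.

Suppose instead that $\|W_j\|>2^{-j-3}$. Then $s_j\ne0$, and \eqref{eq:cubic} and \eqref{eq:sj} give
\[
|T[a,v,v]|\ge2^{-j-3}/\|s_j\|-1\ge96\cdot2^j-1 .
\]
By the identity
\[
\psi\big(\tfrac{a+v}2\big)+\psi\big(\tfrac{a-v}2\big)-2\psi\big(\tfrac a2\big)=\tfrac18T[a,v,v],
\]
one of these three points has $|\psi|\ge3\cdot2^j-\frac1{32}$. By \eqref{eq:odd}, the point selected in line~\ref{line:cubic} has $\phi\le-2^{j+1}\le-(1+\ell)$. So (a) holds.

Finally, in line~\ref{line:end} we have $\|p\|\le2\theta r$ and $F(p)\le F(0)$. From $M_J\succ0$ we get $\nabla^2F(p)\succeq-2\gamma I$. Since $4^{-J}\le\sqrt\delta$ and $\|B\|\le r^{-2}$,
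\[
\|\nabla F(p)+2\gamma p\|=\sqrt\delta\,\|B^{1/2}b_J\|\le\theta\delta/r=\theta\gamma r .
\]
Hence $\|\nabla F(p)\|\le5\theta\gamma r$, and (b) holds.
\end{proof}

\subsection{Feasibility}\label{sec32}

Define the nearly feasible part of $\X$ by
\[
\X_0:=\{x:\ \|c(x)\|\le\mu^{-2},\ \ w(x)<w(x_0)+\mu^{-1}\}.
\]
A Polyak--\L{}ojasiewicz inequality is known to give an error bound and a spectral gap; see \cite{RB}. We need the following form of these facts.

\begin{lemma}\label{lem:eb}
\begin{itemize}
\item[(i)] If $x\in\X$ and $0\le a\le\min\{1,2\kappa\|c(x)\|\}$, there is a point $\bar x$ with $\|\bar x-x\|\le a$, $\|c(\bar x)\|\le\|c(x)\|-a/(2\kappa)$ and $w(\bar x)\le w(x)$.
\item[(ii)] If $x\in\X_0$, there is a feasible point within distance $2\kappa\|c(x)\|$ of $x$, and $w(x)\ge f_{\min}$.
\item[(iii)] If $x\in\X_0$, $r\le1$ and $\|c(x)\|\le\tau(r)$, then $\|[A(x)]_r^+\|\le2\kappa$. If moreover $r\le1/(2\kappa)$, then $\|A(x)-[A(x)]_r\|\le2L\kappa\|c(x)\|$.
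\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\bar x$ minimize $2\kappa\|c(\cdot)\|+\|\cdot-x\|$ over the ball of radius $a$ about $x$. Then
\[
\|\bar x-x\|\le2\kappa(\|c(x)\|-\|c(\bar x)\|).
\]
Since $\mu\ge2L\kappa$, we get $w(\bar x)\le w(x)$ and $\bar x\in\X$. If $c(\bar x)\ne0$ and $\|\bar x-x\|<a$, minimality forces the gradient of $\|c\|$ at $\bar x$ to have norm at most $1/(2\kappa)$. This contradicts (G3). So $c(\bar x)=0$ or $\|\bar x-x\|=a$, and the claim follows in both cases.

(ii) Apply (i) with $a=2\kappa\|c(x)\|\le1$. Then $\bar x$ is feasible and $f_{\min}\le w(\bar x)\le w(x)$.

(iii) The point $\bar x$ of (ii) is interior to $\X$. Let $s>0$ be a singular value of $A(\bar x)$ with right singular vector $v$. Applying (G3) at $\bar x+tv$ and letting $t\downarrow0$ gives $s\le\kappa s^2$. Moreover,
\[
\|A(x)-A(\bar x)\|\le2L\kappa\|c(x)\|\le1/(2\kappa).
\]
By Weyl's inequality, each singular value of $A(x)$ is either at most $2L\kappa\|c(x)\|$ or at least $1/(2\kappa)$. Both claims follow, because $2L\kappa\tau(r)\le L\kappa\epsilon_gr^2/4<r$.
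\end{proof}

\begin{theorem}\label{thm:restore}
Let $x\in\X$ and $0<\tau\le1$. Then $\Restore(x,\tau)$ takes at most
$C(\kappa^2\|c(x)\|+\log\log(4/\tau))$ evaluations and decompositions. Its output $x'$ satisfies
\[
\|c(x')\|\le\min\{\tau,\|c(x)\|\},\qquad w(x')\le w(x),\qquad\|x'-x\|\le7L\kappa\|c(x)\| .
\]
\end{theorem}

\begin{proof}
Consider one step from $x\in\X$. The minimizer of $m^N$ has norm at most $L/h$. By (G1) it is accepted whenever $h\ge L$, so the accepted $h$ lies in $[1,2L]$. Let $\Theta:=\|c(x)\|-\|c(x+d)\|$. Strong convexity of $m^N$ gives $\Theta\ge\frac12\|d\|^2$. Comparing $d$ with $\bar x-x$ from Lemma~\ref{lem:eb}(i), we obtain
\[
\max\{\|c(x+d)\|,\tfrac12\|d\|^2\}\le m^N(d)\le\|c(x)\|-\frac a{2\kappa}+\frac{3L}2a^2 .
\]
If $\|c(x)\|\ge1/(12L\kappa^2)$, take $a=1/(6L\kappa)$. This gives $\Theta\ge1/(24L\kappa^2)$. Otherwise take $a=2\kappa\|c(x)\|$, which gives
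\begin{equation}\label{eq:quad}
\max\{\|c(x+d)\|,\tfrac12\|d\|^2\}\le6L\kappa^2\|c(x)\|^2\le\tfrac12\|c(x)\| .
\end{equation}
In both cases $\|d\|^2\le48L\kappa^2\Theta^2$, so $\|d\|\le7L\kappa\Theta$. Hence $w(x+d)\le w(x)$ and $x+d\in\X$. Summing over the steps bounds $\|x'-x\|$. There are at most $24L\kappa^2\|c(x)\|$ steps of the first kind. After them, $6L\kappa^2\|c\|$ is below $1/2$, and by \eqref{eq:quad} each step replaces it by at most its square.
\end{proof}

Let $\mathcal S$ be the set of successful iterations. We now check that the iterates stay where the assumptions apply.

\begin{lemma}\label{lem:inv}
For every $k\ge1$ reached by Algorithm~\ref{alg:main}, we have $\|c(x_k)\|\le\tau_k$ and
\begin{equation}\label{eq:inv}
f(x_k)+\mu\tau_k+\beta\sum_{j\in\mathcal S,\,j<k}(1+\ell_j)\delta_j\le w(x_0)+\frac{\mu\epsilon_g}6\le w(x_0)+\frac1{6\mu}.
\end{equation}
The point $x_k$, and the points $\hat x$ and $x'$ in line~\ref{line:polish}, belong to $\X_0$.
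\end{lemma}

\begin{proof}
We use induction on $k$. Theorem~\ref{thm:restore} gives $f(x_1)\le w(x_0)$. It also gives $f(x_{j+1})\le f(x_j)+\mu\tau_j$ at an unsuccessful iteration $j<k$. A successful iteration lowers $f$ by at least $\beta(1+\ell_j)\delta_j$. The radii of the unsuccessful iterations $j<k$, together with $r_k$, are distinct powers of $1/2$. Since $\tau(r)\le\epsilon_gr^2/8$, the corresponding tolerances sum to at most $\epsilon_g/6$. This proves \eqref{eq:inv}, and hence $x_k\in\X_0$. In line~\ref{line:polish} we have $w(\hat x)\le f(x_k)+\mu\tau_k+\delta_k$ with $\delta_k\le1/(8\mu)$. So $\hat x\in\X_0$, and then $x'\in\X_0$ by Theorem~\ref{thm:restore}.
\end{proof}

\subsection{Global iteration complexity}\label{sec33}

In the next two lemmas we fix an iteration, drop the index $k$, and put
\[
\rho:=\kappa r,\qquad\omega:=\kappa r^\nu+\kappa^3r,\qquad e:=c\circ z .
\]
The Hessian of $F$ may have a Lipschitz constant of order $\kappa^2$. The following lemma shows that its deviation from a cubic polynomial is governed by $\omega$ instead.

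\begin{lemma}\label{lem:chart}
There is a constant $\rho_0>0$, depending only on $L$, such that the following hold when $\rho\le\rho_0$.
\begin{itemize}
\item[(i)] For $\|p\|\le r$, we have $\|z(p)-x\|\le2r$ and $\|e(p)\|\le C\kappa^3r^5\le C\omega r^3/\kappa$. Also $\|z(0)-x\|\le6\kappa\tau$.
\item[(ii)] On $\{\|p\|\le r\}$, the function $F$ is $C\omega$-cubic, and $\|\nabla^2F\|+\|D^2z\|\le C\kappa$.
\item[(iii)] For $\|p\|\le r/4$, we have $\|De(p)\|\le C\omega r^2/\kappa$ and $\|D^2e(p)\|\le C\omega r/\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Lemma~\ref{lem:eb}(iii) gives $\|\bar A^+\|\le2\kappa$. Within distance $3r$ of $x$ we have $\|A(\cdot)-\bar A\|\le4Lr$. Let
\[
\mathcal N:=\{q:\ \|q-x\|\le2r,\ \|c(q)\|\le3Lr^2\}.
\]
On $\mathcal N$ we have $w\le w(x)+2Lr+3\mu Lr^2$. By \eqref{eq:inv}, $\mathcal N\subseteq\X_0$ if $\rho_0$ is small.

Take $q\in\mathcal N$, let $\bar q$ be the feasible point of Lemma~\ref{lem:eb}(ii), and put $q^+:=q-\bar A^+c(q)$. Both points are within $2\kappa\|c(q)\|\le6L\rho r\le r/3$ of $q$. Therefore
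\[
\|c(q)-\bar A(q-\bar q)\|\le8L\rho\|c(q)\|,\qquad
\|c(q^+)-(I-\bar A\bar A^+)c(q)\|\le8L\rho\|c(q)\| .
\]
The first inequality also bounds $\|(I-\bar A\bar A^+)c(q)\|$. Hence $\|c(q^+)\|\le16L\rho\|c(q)\|$, and we may assume $16L\rho\le1$. For $\|p\|\le r$,
\[
\|c(z^0(p))\|\le\tau+r^2+\tfrac L2r^2\le3Lr^2 .
\]
Applying the preceding estimates three times shows that every $z^i(p)$ lies in $\mathcal N$ and that $\|e(p)\|\le C\rho^3r^2$. We also have $\kappa^3r^5\le\rho\,\omega r^3/\kappa$. For $p=0$, each of the three corrections has length at most $2\kappa\tau$.

(ii) We rescale lengths by $\kappa$. For $\|d\|\le2\rho$ and $\|u\|\le\rho$, define
\[
\tilde f(d):=\kappa f(x+d/\kappa),\qquad E(d):=\kappa^2c(x+d/\kappa)-\kappa\bar Ad,\qquad d^i(u):=\kappa\big(z^i(u/\kappa)-x\big).
\]
Put $\eta:=\rho+r^\nu/\kappa=\omega/\kappa^2$. Since $\|DE\|\le4L\rho$ and $f,c$ are $2Lr^\nu$-cubic, the maps $\tilde f$ and $E$ are $C$-regular in the sense of Lemma~\ref{lem:comp}. The corrections lie in the range of $\bar A^T$, so $(I-\bar A^+\bar A)d^i(u)=Qu$. Thus \eqref{eq:chart} becomes
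\[
d^0(u)=Qu,\qquad d^{i+1}(u)=Qu-\kappa^{-1}\bar A^+E(d^i(u)),
\]
where $\|\kappa^{-1}\bar A^+\|\le2$. Substitution gives
\[
\kappa F(u/\kappa)=\tilde f(d^3(u)),\qquad\kappa^2e(u/\kappa)=E(d^3(u))-\bar A\bar A^+E(d^2(u)).
\]
By (i), each $d^i$ takes values in the ball of radius $2\rho$. By Lemma~\ref{lem:comp}, the maps $d^i$ and the two maps just displayed are $C$-regular. Undoing the scaling proves (ii). It also shows that $e$ is $(C\omega/\kappa)$-cubic.

(iii) For $\|p\|\le r/2$ and $\|u\|=r/2$, add \eqref{eq:taylor} for $u$ and for $-u$. The odd terms cancel, and (i) gives $\|D^2e(p)[u,u]\|\le C\omega r^3/\kappa$. This bounds $D^2e$ on the ball of radius $r/2$. For $\|p\|\le r/4$ and $\|u\|=r/4$, Taylor's theorem then gives $\|De(p)u\|\le C\omega r^3/\kappa$.
\end{proof}

The next lemma takes the place of the hypothesis made in \cite{PWFL}.

\begin{lemma}\label{lem:good}
There is a constant $\zeta\in(0,1)$, depending only on $L$, such that an iteration with
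\begin{equation}\label{eq:good}
\omega r=\kappa r^{1+\nu}+\kappa^3r^2\le\zeta\gamma(r)
\end{equation}
is either successful or stops the algorithm.
\end{lemma}

\begin{proof}
Condition \eqref{eq:good} implies $\rho^3\le\zeta\gamma r\le\zeta$. So both $\rho$ and $\omega r/\gamma$ can be made as small as required by the choice of $\zeta$, and we use this freely. By Lemma~\ref{lem:chart}(ii), $F$ is $(\gamma/r)$-cubic and
\[
\|\nabla^2F(0)\|+2\gamma\le(C\rho+\tfrac14)/r\le r^{-2}.
\]
Hence Lemma~\ref{lem:search} applies. Lemma~\ref{lem:chart}(i) gives
\[
\|c(\hat x)\|\le C\kappa^3r^5\le C\zeta\gamma r^3\le\tau,\qquad
F(0)\le f(x)+6L\rho\delta\le f(x)+\beta\delta .
\]
In case (a) of Lemma~\ref{lem:search} the iteration is therefore successful.

Suppose that case (b) holds and the iteration is not successful. Then line~\ref{line:polish} is reached. Theorem~\ref{thm:restore}, Lemma~\ref{lem:eb}(iii) and Lemma~\ref{lem:chart}(i) give
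\begin{equation}\label{eq:close}
\|x'-\hat x\|+\|A'-A(\hat x)\|\le C\kappa\|c(\hat x)\|\le C\omega r^3,\qquad\|y\|\le2L\kappa .
\end{equation}
Let $t\in\ker A'$ be a unit vector, and put $\xi:=Q^Tt$, $Z:=Dz(p)$ and $v:=Z\xi-t$. Since $Q^TZ=I$, the vector $v$ is orthogonal to $\ker\bar A$. Consequently
\[
\|A(\hat x)v\|\ge\Big(\frac1{2\kappa}-4Lr\Big)\|v\|\ge\frac{\|v\|}{4\kappa}.
\]
On the other hand, $A(\hat x)v=De(p)\xi-(A(\hat x)-A')t$. By Lemma~\ref{lem:chart}(iii) and \eqref{eq:close}, this has norm at most $C\omega r^2/\kappa$. Hence $\|v\|\le C\omega r^2$, and
\[
|g(x')^Tt|\le|\nabla F(p)^T\xi|+L\|v\|+L\|x'-\hat x\|\le\gamma r+C\omega r^2\le2\gamma r .
\]
The multiplier $y$ lies in the range of $A'$, so $A(x')^Ty=(A')^Ty$. Thus $\nabla_x\Lag(x',y)$ is the projection of $g(x')$ onto $\ker A'$, and
\[
\|\nabla_x\Lag(x',y)\|\le2\gamma r\le\epsilon_g .
\]

The gradient and the Hessian of $\Lag(\cdot,y)$ are $C\kappa$-Lipschitz. In particular $\|\nabla_x\Lag(\hat x,y)\|\le3\gamma r$ by \eqref{eq:close}. Differentiating $\Lag(z(p),y)=F(p)-y^Te(p)$ twice gives
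\[
(Z\xi)^T\nabla_{xx}^2\Lag(\hat x,y)Z\xi
=\xi^T\nabla^2F(p)\xi-y^TD^2e(p)[\xi,\xi]-\nabla_x\Lag(\hat x,y)^TD^2z(p)[\xi,\xi].
\]
The right side is at least $-2\gamma-C\omega r-C\rho\gamma$. Replacing $Z\xi$ by $t$ and $\hat x$ by $x'$ changes the left side by at most $C\kappa\omega r^2\le C\omega r$. Therefore $t^T\nabla^2_{xx}\Lag(x',y)t\ge-3\gamma\ge-\epsilon_H$, and the algorithm stops in line~\ref{line:stop}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume that (G1)--(G4) hold, and let $0<\epsilon_g\le\mu^{-2}$, $0<\epsilon_c\le1$ and $0<\epsilon_H\le\infty$. Then TSODA returns an $(\epsilon_c,\epsilon_g,\epsilon_H)$-stationary point with a multiplier of norm at most $2L\kappa$. The total number of iterations (inner ones included), evaluations and matrix decompositions is at most
\begin{equation}\label{eq:main}
C\Big[(\Delta+\kappa\epsilon_g)\,\mathcal R+\kappa^2\|c(x_0)\|+\log\mathcal R\,\Big(\log\mathcal R+\log\log\frac4{\epsilon_c}\Big)\Big],
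\end{equation}
where $\mathcal R$ is defined in \eqref{eq:rate} and $C$ depends only on $L$.
\end{theorem}

\begin{proof}
Any returned pair satisfies Definition~\ref{def:sosp}, since $\ker A(x')\subseteq\ker A'$. The bound on $y$ follows from Lemmas~\ref{lem:inv} and~\ref{lem:eb}(iii).

The left side of \eqref{eq:good} increases with $r$ and the right side does not. So \eqref{eq:good} holds exactly on an interval $(0,r_*]$ with $r_*<1$. At $r_*$, one of the two terms on the left is at least $\zeta\gamma(r_*)/2$. If $\gamma(r_*)=\epsilon_g/(8r_*)$, this gives
\[
\frac1{\delta(r_*)}=\frac8{\epsilon_gr_*}\le\frac C{\epsilon_g}\max\Big\{\Big(\frac\kappa{\epsilon_g}\Big)^{\frac1{2+\nu}},\ \frac{\kappa}{\epsilon_g^{1/3}}\Big\}.
\]
If $\gamma(r_*)=\epsilon_H/8$, it gives
\[
\frac1{\delta(r_*)}=\frac8{\epsilon_Hr_*^2}\le\frac C{\epsilon_H}\max\Big\{\Big(\frac\kappa{\epsilon_H}\Big)^{\frac2{1+\nu}},\ \frac{\kappa^3}{\epsilon_H}\Big\}.
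\]
By Lemma~\ref{lem:good}, $r_k>r_*/2$ for all $k$. Hence $\delta_k\ge\delta(r_*)/4\ge1/(C\mathcal R)$.

Lemma~\ref{lem:eb}(ii) gives $f(x_k)+\mu\tau_k\ge f_{\min}$. Together with \eqref{eq:inv}, this yields
\[
\sum_{k\in\mathcal S}(1+\ell_k)\le C(\Delta+\kappa\epsilon_g)\mathcal R,
\]
which bounds the work in all successful iterations.

Since $r_k\ge\delta_k$, there are at most $C\log\mathcal R$ other iterations. In each of them $\ell_k\le C\log\mathcal R$. Each calls $\Restore$ at most twice, from points with $\kappa^2\|c\|\le1$, and with tolerances $\epsilon_c$ and $\tau_{k+1}\ge\delta_{k+1}^2$. Theorem~\ref{thm:restore} bounds the cost of these calls and of the initial one. Adding up gives \eqref{eq:main}.
\end{proof}

\begin{corollary}
Fix a problem that satisfies (G1)--(G4), and take $\epsilon_c=\epsilon_g=\epsilon$ and $\epsilon_H=\sqrt\epsilon$. As $\epsilon\to0$, TSODA needs $O(\epsilon^{-(3+\nu)/(2+\nu)})$ iterations, evaluations and matrix decompositions. This is $O(\epsilon^{-3/2})$ for Lipschitz Hessians and $O(\epsilon^{-4/3})$ for Lipschitz third derivatives.
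\end{corollary}

\section{Lower bounds}\label{sec4}

A \emph{deterministic second-order method} chooses each evaluation point as a function of the previous evaluations, and its output is counted as an evaluation point. We use the zero-chain and resisting-oracle technique of \cite{CDHS1,CDHS2}. As in \cite{HMT}, a hidden polynomial of low degree is kept bounded by constraints known to the method. Here the polynomial is cubic and the known constraints are quadratic equations.

Let $\xi=(\xi_1,\dots,\xi_N)$ have blocks $\xi_i\in\R^{N+1}$, and let $v_i\in\R^{N+1}$ be unit vectors. Put $t_i:=v_i^T\xi_i$, $t_0:=1$ and $t_{N+1}:=0$. Define
\begin{equation}\label{eq:Gamma}
\Gamma(\xi):=\sum_{i=1}^N\big(2t_i^3+t_{i-1}^2t_i\big),\qquad\text{so that}\qquad
\Gamma(\xi)\le1+3\sum_{i=1}^N|t_i|^3\le\frac1{16}\sum_{i=1}^N\|\xi_i\|^4+2^{16}N .
\end{equation}

\begin{lemma}\label{lem:chain}
Assume that $t_N=0$. Let $\alpha_1,\dots,\alpha_N$ be real numbers with $|\alpha_j|\le\|\xi_j\|^2+\frac18$ whenever $\|\xi_j\|^2\le2$. Put $G_j:=\alpha_j\xi_j-\nabla_{\xi_j}\Gamma(\xi)$. Then there are an index $j$ and a unit vector $u$ with
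\[
|G_j^Tu|>\tfrac1{16}(1+|\xi_j^Tu|).
\]
\end{lemma}

\begin{proof}
Suppose not. Let $i\ge1$ be the smallest index such that $|t_j|<1$ for all $j\ge i$. Then $i\le N$ and $|t_{i-1}|\ge1$. Fix $j$ with $i\le j\le N$, and write $\xi_j=t_jv_j+\xi_j^\perp$.

If $\|\xi_j^\perp\|>|t_j|$, the choice $u=\xi_j^\perp/\|\xi_j^\perp\|$ gives $|\alpha_j|\le\frac1{16}(1+1/\|\xi_j^\perp\|)$, so $|\alpha_jt_j|\le\frac18$. Otherwise $\|\xi_j\|^2\le2t_j^2<2$. In both cases $|\alpha_jt_j|\le2t_j^2+\frac18$. The choice $u=v_j$ gives
\[
6t_j^2+t_{j-1}^2+2t_jt_{j+1}\le\alpha_jt_j+\tfrac18 .
\]
Hence $t_{j-1}^2+3t_j^2-t_{j+1}^2\le\frac14$. Multiply this by $2^{i-j}$ and sum over $j=i,\dots,N$. The left side is at least $t_{i-1}^2\ge1$ and the right side is at most $\frac12$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $L_0\ge1$ and $b_0>0$ with the following property. Let $\nu\in[0,1]$, $\kappa\ge1$, $0<\Delta\le1$, $0<\epsilon\le2^{-8}\kappa^{-3}$ and $\epsilon_c\le\kappa^{-2}\epsilon^{2/3}$. Put $\chi:=\max\{1,\kappa\Delta\}$. For every deterministic second-order method there is a problem satisfying (G1)--(G4), with constants $L_0,\kappa,\nu,\Delta$ and a feasible $x_0$, on which the method needs at least
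\[
b_0\,\Delta\max\Big\{\kappa^{\frac1{2+\nu}}\epsilon^{-\frac{3+\nu}{2+\nu}},\ \ \chi^{-1/3}\kappa\,\epsilon^{-4/3}\Big\}
\]
evaluations to find an $(\epsilon_c,\epsilon,\infty)$-stationary point. The Jacobian has full row rank everywhere. For the second term, $f$ is linear and $c$ is a polynomial of degree three.
\end{theorem}

\begin{proof}
We build one family of problems for each term. In both, $f$ is a scalar variable $s$, the variables include $z=\lambda\xi$ for a scale $\lambda>0$, and $x_0=0$. We set
\[
h:=32\epsilon\lambda,\qquad N:=\lfloor2^{-16}\Delta/h\rfloor .
\]
We show that more than $N$ evaluations are needed, and we may assume $N\ge1$.

Choose $v_k$ orthogonal to the $k$th blocks of the first $k$ evaluation points. At the $k$th point we then have $t_j=0$ for all $j\ge k$. The terms of $\Gamma$ with index $i>k$ vanish there together with their first two derivatives. In both families, the $k$th answer therefore depends only on $v_1,\dots,v_k$, so the choice is consistent. All of the first $N$ points have $t_N=0$. It remains to verify the assumptions and to exclude stationary points with $t_N=0$. We will use two facts. On $\X$ we have $s\le\mu^{-1}$ and $\|c\|\le\mu^{-2}$, where $\mu\ge7\kappa$. At a stationary point $x$,
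\begin{equation}\label{eq:ker}
|d_s|\le\epsilon\|d\|\qquad\text{for all }d\in\ker A(x),
\end{equation}
where $d_s$ is the $s$-component of $d$.

\emph{The second term.} Put $\sigma:=4/\kappa$, $\sigma_1:=\sigma\sqrt\chi\le4$ and $\lambda:=\sigma(32\epsilon\chi)^{1/3}$. Then
\[
\sigma h=\lambda^4/\sigma_1^2,\qquad2\lambda\le\sigma_1,\qquad\sigma h/\lambda^3\le1,\qquad\epsilon_c\le\lambda^2/8 .
\]
The variables are $(s,q,z)$ with $q\in\R^N$, and the constraints are
\[
c_0:=\sigma s-\tfrac14\|q\|^2+\sigma h\,\Gamma(z/\lambda),\qquad c_i:=\sigma_1q_i-\|z_i\|^2\quad(1\le i\le N).
\]
At feasible points, $s=h(\frac14\sum\|\xi_i\|^4-\Gamma)\ge-2^{16}Nh\ge-\Delta$. This is (G2).

On $\X$ we have $\sum\|z_i\|^4\le2\sigma_1^2\|q\|^2+2\mu^{-4}$. By \eqref{eq:Gamma}, $\sigma h\Gamma\le\frac18\|q\|^2+\mu^{-2}+\sigma\Delta$ there. Inserting this into $c_0$ and using $\mu^{-1}\le\sigma/28$, we get
\[
\|q\|^2\le8(\sigma\mu^{-1}+2\mu^{-2}+\sigma\Delta)\le4\sigma_1^2 .
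\]
For $y=(y_0,y')$, the $s$- and $q$-components of $A^Ty$ are $\sigma y_0$ and $\sigma_1y'-y_0q/2$. So $A$ has full row rank everywhere, and on $\X$,
\[
\|y\|\le\Big(\frac1\sigma+\frac1{\sigma_1}+\frac{\|q\|}{2\sigma\sigma_1}\Big)\|A^Ty\|\le\kappa\|A^Ty\| .
\]
This gives (G3).

The same bounds allow the choice $\mathcal D=\{\|q\|<10,\ \sum\|z_i\|^4<8^4\}$. The function $\lambda^3\Gamma(z/\lambda)$ is a cubic with nearest-neighbor terms in the numbers $\lambda t_i$. Its first, second and third derivatives in $z$ are at most absolute multiples of $(\sum_{i\ge0}(\lambda t_i)^4)^{1/2}$, $\max_{i\ge0}|\lambda t_i|$ and $1$. The map $(c_1,\dots,c_N)$ has first derivative at most $\sigma_1+2\max\|z_i\|$ and second derivative at most $2$. All third derivatives are constant. So (G1) and (G4) hold with an absolute $L_0$.

Suppose that a stationary point has $t_N=0$. Put $\alpha_j:=\sigma_1q_j/\lambda^2=\|\xi_j\|^2+c_j/\lambda^2$. These numbers satisfy the hypothesis of Lemma~\ref{lem:chain}. Given $j$ and a unit vector $u$, let $d$ have the components
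\[
d_{z_j}=u,\qquad d_{q_j}=2\lambda\,\xi_j^Tu/\sigma_1,\qquad d_s=32\epsilon\,G_j^Tu,
\]
and zeros elsewhere. Differentiating the constraints shows that $d\in\ker A$. By \eqref{eq:ker},
\[
32(1-\epsilon)|G_j^Tu|\le1+|\xi_j^Tu|
\]
for all $j$ and $u$, which contradicts Lemma~\ref{lem:chain}. Finally, $\Delta/h$ is a constant multiple of $\Delta\chi^{-1/3}\kappa\epsilon^{-4/3}$.

\emph{The first term.} Put $\lambda:=(32\epsilon/\kappa)^{1/(2+\nu)}\le1$, so that $h/\kappa=\lambda^{3+\nu}$. Let $V(t):=32\max\{|t|-2,0\}^{3+\nu}$, which vanishes near $0$. The variables are $(s,z)$, and the only constraint is
\[
c:=\kappa^{-1}\big(s-h\Psi(z/\lambda)\big),\qquad\Psi(\xi):=\sum_{i=1}^NV(t_i)-\Gamma(\xi).
\]
Since $\|\nabla c\|\ge1/\kappa$, (G3) holds. From $3|t|^3\le\frac34V(t)+192$ we get $\Psi\ge\frac14\sum V(t_i)-193N$, which gives (G2).

On $\X$ we have $\lambda^{3+\nu}\Psi\le1$, and also $N\lambda^{3+\nu}\le2^{-16}$. So the vector $(v_i^Tz_i)_{i}$ has $\ell_{3+\nu}$-norm, and hence $\ell_4$-norm, at most $2$. Let $\mathcal D$ be the set where its $\ell_4$-norm is below $4$. We can write
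\[
c=s/\kappa-32\sum_i\max\{|v_i^Tz_i|-2\lambda,0\}^{3+\nu}+\lambda^\nu\cdot\lambda^3\Gamma(z/\lambda).
\]
The middle sum is separable in orthonormal coordinates, and the last term was estimated above. Thus (G1) and (G4) hold with an absolute $L_0$.

Suppose that a stationary point has $t_N=0$. The problem depends on $\xi_j$ only through $t_j$, so we may assume $\xi_j=t_jv_j$. Put $\alpha_j:=V'(t_j)/t_j$, with $\alpha_j=0$ when $|t_j|\le2$. The vector with $d_{z_j}=u$ and $d_s=32\epsilon G_j^Tu$ lies in $\ker A$. By \eqref{eq:ker}, $|G_j^Tu|\le\frac1{16}$ for all $j$ and all unit $u$, again contradicting Lemma~\ref{lem:chain}. Here $\Delta/h$ is at least a constant multiple of $\Delta\kappa^{1/(2+\nu)}\epsilon^{-(3+\nu)/(2+\nu)}$.
\end{proof}

\begin{corollary}\label{cor:tight}
Consider the problems that satisfy (G1)--(G4) with $L=L_0$ and a feasible $x_0$. Let $\epsilon_c=\epsilon_g=\epsilon\le b_1\kappa^{-6}$ for a sufficiently small absolute constant $b_1$. Let $\epsilon_H\ge\sqrt{\kappa\epsilon}$ and $\kappa\epsilon\le\Delta\le1$. If $\Delta\le1/\kappa$, or if $\nu=0$, the optimal worst-case number of evaluations of a deterministic second-order method is
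\[
\Theta\Big(\Delta\big(\kappa^{\frac1{2+\nu}}\epsilon^{-\frac{3+\nu}{2+\nu}}+\kappa\,\epsilon^{-4/3}\big)\Big),
\]
up to an additive $O(\log^2\epsilon^{-1})$, and TSODA attains it.
\end{corollary}

\begin{proof}
Since $\epsilon_H\ge\sqrt{\kappa\epsilon}\ge\epsilon(\kappa/\epsilon)^{1/(2+\nu)}$, the third term of \eqref{eq:rate} is at most the first. Since $\epsilon\le\kappa^{-3}$, the fourth is at most the second. For the same reason, the second is at most the first when $\nu=0$. Now compare Theorems~\ref{thm:main} and~\ref{thm:lower}.
\end{proof}

The hard problem for the second term has no derivatives of order four or higher, so further smoothness does not lower that term. Access to third derivatives does. The following comparison is a routine application of high-order models to a composite function, in the manner of \cite{CGT}. It counts evaluations only and ignores the cost of the subproblems.

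\begin{proposition}\label{prop:third}
Assume that (G1)--(G4) hold with $\nu=1$, that $x_0$ is feasible, and that $\epsilon\le\mu^{-2}$. A method that knows $L$ and $\kappa$ and also evaluates third derivatives can find an $(\epsilon,\epsilon,\infty)$-stationary point with $C(1+\Delta\kappa^{1/3}\epsilon^{-4/3})$ evaluations.
\end{proposition}

\begin{proof}
Put $r:=(\epsilon/\mu)^{1/3}/(4L)$. Then $r\le1/(4L\mu)$ and $(1+\mu)Lr^3\le\epsilon/32$. Let $x$ satisfy $w(x)\le w(x_0)$ and $\|c(x)\|\le\frac12\mu^{-2}$, and let $\hat f,\hat c$ be the cubic Taylor polynomials at $x$. Let $d$ be a global minimizer of $\hat f(d)+\mu\|\hat c(d)\|+\frac\epsilon2\|d\|$ over $\|d\|\le r$, and put $x^+:=x+d$. Then
\[
w(x^+)\le w(x)-\tfrac\epsilon2\|d\|+\tfrac1{32}\epsilon r,\qquad\mu\|c(x^+)\|\le\mu\|c(x)\|+2Lr\le\mu^{-1}.
\]
So $x^+\in\X_0$. If $\|d\|=r$, then $w$ has dropped by at least $\epsilon r/4$. By \eqref{eq:quad}, one normal step restores $\|c\|\le\frac12\mu^{-2}$ without increasing $w$, and we repeat. This happens at most $4\Delta/(\epsilon r)$ times.

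If $\|d\|<r$, the optimality condition gives a vector $u$ with $\|u\|\le1$, $\hat c(d)=\|\hat c(d)\|u$ and $\|g(x^+)+\mu A(x^+)^Tu\|\le\epsilon$. Hence $\|A(x^+)^Tu\|\le2/(7\kappa)$. Since $\|c(x^+)-\hat c(d)\|\le Lr^4/24$, (G3) yields
\[
\|c(x^+)\|\le\tfrac27\|c(x^+)\|+\tfrac1{12}\kappa L^2r^4 .
\]
So $\|c(x^+)\|\le\epsilon$, and $x^+$ is stationary with multiplier $-\mu u$.
\end{proof}

For $\nu=1$ and small $\epsilon$, second-order methods therefore need more evaluations than third-order methods. The ratio is at least of order $\kappa^{2/3}$ when $\Delta=1/\kappa$, and at least of order $\kappa^{1/3}$ when $\Delta=1$.

\section{Conclusion}\label{sec5}

TSODA reaches an approximate second-order stationary point of an equality constrained problem in $O(\epsilon^{-(3+\nu)/(2+\nu)})$ iterations. It needs no hypothesis on its parameters and no rank condition. The exponent is $3/2$ for Lipschitz Hessians and $4/3$ for Lipschitz third derivatives. It is optimal among deterministic second-order methods for every $\nu$, so some smoothness beyond Lipschitz Hessians is necessary to go below $3/2$. The dependence on $\kappa$ is also optimal in the range of Corollary~\ref{cor:tight}.

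Some questions remain open. For $\Delta>1/\kappa$, the upper and lower bounds on the $\epsilon^{-4/3}$ term differ by the factor $(\kappa\Delta)^{1/3}$. The lower bounds do not cover randomized methods. Finally, this work is theoretical and reports no experiments. The constants $\theta$ and $\beta$ were chosen to keep the proofs short, and a practical version should also allow the radius to grow.

\end{document}
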